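\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dint}[1]{\llbracket #1\rrbracket}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ux}{\underline{x}}

\title{Optimal Observers for Partially Disturbed\\ P-Time Event Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
P-Time Event Graphs (P-TEGs) describe discrete event systems whose events are synchronized and subject to time windows. Their optimal Luenberger observer is known when every internal transition can be delayed by a disturbance of its own. We remove this assumption for P-TEGs with rational time bounds that start at time zero and never violate a time window. We show that an explicit finite look-ahead determines which initial firings can be continued forever. This allows us to compute any entry of the optimal Luenberger gain, and also the greatest lower estimate of a firing time that any online observer can guarantee. Both computations can be done in polynomial space. For a fixed P-TEG, they can be done in time polynomial in the firing indices and the size of the measurements. The associated decision problems are PSPACE-complete, even if only one transition is undisturbed.
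\end{abstract}

\section{Introduction}

In many production processes, an operation must last neither too little nor too long. P-Time Event Graphs (P-TEGs) model such processes by attaching a time window to each place of an event graph \citep{khansa}. Usually only some events have sensors, and the occurrence times of the others must be inferred while the plant is running.

\citet{tirpak} solved this estimation problem with a Luenberger observer. They collect the lower and upper bounds of the P-TEG in an infinite max-plus matrix $M$, and prove that the greatest gain that never overestimates a firing time is $M^*C^T$, where $C$ is the output matrix. Their theorem needs an assumption, called A4, under which each internal transition has its own unobservable disturbance. They leave its removal as an open problem.

The difficulty is that an undisturbed transition fires exactly when the last of its input tokens becomes available. If it fires late, then \emph{one} of its predecessors was late, and this alternative cannot be written in $M$. Moreover, upper bounds carry information backwards, so the alternative may be resolved only by deadlines far in the future.

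In this paper, we solve the problem for every pattern of disturbances. We keep the other assumptions of \citet{tirpak}, and we require rational time bounds, which we scale to integers. Let $n$ be the number of internal and observable input transitions, and let $W\geq1$ bound the finite time bounds.
\begin{itemize}
\item If the first $K$ firings of all transitions can be continued up to firing $K(144n^4W)^{3n+10}$ without violating a time window, then they can be continued forever (Theorem~\ref{th:lookahead}).
\item Each entry of the optimal gain is computable. So is the best lower estimate among \emph{all} online observers, linear or not, given finitely many rational measurements. One algorithm uses polynomial space. Another takes time $(2nW)^{O(n)}$ times a polynomial in the firing indices and the input size (Theorem~\ref{th:compute}).
\item Comparing either quantity with a threshold is PSPACE-complete, already when A4 fails at a single transition and $W=3$. A look-ahead exponential in $n$ is necessary (Theorem~\ref{th:hard}).
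\end{itemize}
When no undisturbed transition has more than one upstream place, we obtain closed formulas (Proposition~\ref{pr:closed}). Under A4 they return the gain $M^*C^T$, together with an online estimate that can be strictly better than that of \citet{tirpak}.

\subsection{Related work}

The max-plus Luenberger observer originates in \citet{hardouin}, for event graphs without upper bounds. \citet{bonhomme} estimates markings of P-time Petri nets, and \citet{declerck} estimate extremal firing sequences of timed Petri nets on a given sliding horizon. When all transitions can be delayed, the existence of an infinite trajectory of a P-TEG is decidable in polynomial time \citep{zr}. With other initial conditions than ours, arbitrarily long trajectories can exist although no infinite one does \citep{zbr}.

Two-sided max-plus inequalities correspond to two-player games \citep{akian}. For the periodic inequalities studied here, these are one-counter energy games, which are decidable and have semilinear winning sets \citep{abdulla}. The idea of confining a solution to bands of rational slope is taken from the belt theorem for simulation of one-counter nets, where it gives a polynomial-space algorithm for unary counter updates \citep{hofman,jancar}. We do not invoke these results. We need a look-ahead that is linear in $K$, does not depend on the measured values, and produces finite firing times, and we derive it directly. The penalized maxima in our proofs follow the idea of the variational principle of \citet{ekeland}.

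The PSPACE-hardness of periodic Horn constraints is classical \citep{chenlin}. Our reduction is of this type, but has to carry out all conjunctions in one transition.

\medskip\noindent\textbf{Notation.}
We write $\N=\{1,2,\dots\}$ and $\dint{a,b}=[a,b]\cap\Z$. Vectors are compared entrywise, and a scalar added to a vector is added to each entry. Products involving matrices are max-plus products. All operations on scalars have their standard meaning.

\section{Algebraic preliminaries}

We use only a few standard facts, for which we refer to \citet{baccelli}.

\subsection{Max-plus algebra}

On $\R\cup\{\pm\infty\}$, let $a\oplus b=\max(a,b)$ and $a\wedge b=\min(a,b)$, with the convention that $-\infty$ is absorbing for $+$. Matrices may have countable index sets. The operations $\oplus$ and $\wedge$ act entrywise, and $(AB)_{ij}=\sup_k(A_{ik}+B_{kj})$. The Kleene star of a square matrix is $A^*=\bigoplus_{k\geq0}A^k$, where $A^0$ is the max-plus identity. The least solution of $x\geq Ax\oplus b$ is $A^*b$.

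\subsection{Precedence constraints}\label{su:precedence}

A precedence constraint is an inequality $z_a\geq z_b+c$, represented by an arc of weight $c$ from $b$ to $a$. A finite system of such constraints has a real solution if and only if no elementary circuit has positive weight. In that case, the infimum of $z_a-z_b$ over all solutions is the greatest weight of a path from $b$ to $a$. It is attained if such a path exists, and is $-\infty$ otherwise.

\section{P-time event graphs}

\subsection{General definition}

\begin{defn}[\citealp{khansa}]
A P-TEG is a finite Petri net in which each place $p$ has one upstream transition, one downstream transition, $m(p)$ initial tokens, and a time interval $[\tau_p^-,\tau_p^+]\cap\R$, where $\tau_p^-\geq0$ is finite and $\tau_p^+$ may be $+\infty$.
\end{defn}

A firing of a transition consumes a token from each upstream place and produces one in each downstream place. The time that a token spends in $p$ must belong to the interval of $p$.

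\subsection{Model assumptions}

We use the model of \citet{tirpak}. There are $n_x$ internal transitions $x_i$, each with upstream and downstream places, $n_u$ observable inputs $u_i$, unobservable inputs $w_i$, and outputs $y_i$. Internal and output transitions fire as early as possible. Throughout the paper we assume:
\begin{enumerate}[label=A\arabic*]
\item $m(p)\in\{0,1\}$ for all places $p$;
\item each input and each output is linked to a single internal transition, through a single place, which is initially empty and has interval $[0,+\infty)$;
\item the system starts at time $0$, at which the initial tokens enter their places.
\end{enumerate}
An internal transition is \emph{disturbed} if an unobservable input is linked to it. Assumption A4 of \citet{tirpak}, which we do \emph{not} make, gives every internal transition exactly one such input.

Unless stated otherwise, all finite time bounds are integers, and $W\in\N$ is an upper bound on them. Rational bounds reduce to this case by a change of time unit. Firing times are real.

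\subsection{Dynamics of P-TEGs}

Let $n=n_x+n_u$. The vector $z(k)=(x(k),u(k))\in\R^n$ contains the times of the $k$-th firings, and $z(0)=0$. We call $k$ the \emph{level}. In the following conditions, which must hold for $k\geq1$, $p$ is a place between two of these $n$ transitions, leading from $z_{j(p)}$ to $z_i$:
\begin{align}
z_i(k-1)&\leq z_i(k) &&\text{for all } i,\label{eq:mono}\\
z_{j(p)}(k-m(p))&\leq z_i(k)-\tau_p^- &&\text{for all } p,\label{eq:lower}\\
z_i(k)&\leq z_{j(p)}(k-m(p))+\tau_p^+ &&\text{for all $p$ with } \tau_p^+<+\infty,\label{eq:upper}\\
z_i(k)&\leq \max_{p\text{ upstream of }z_i}\bigl(z_{j(p)}(k-m(p))+\tau_p^-\bigr) &&\text{for all undisturbed internal } z_i.\label{eq:rigid}
\end{align}
For an undisturbed transition, \eqref{eq:lower} and \eqref{eq:rigid} together are the earliest firing rule. For a disturbed one, any firing times that satisfy \eqref{eq:mono} and \eqref{eq:lower} are obtained by firing its disturbances at those same times. Thus $w$ has been eliminated exactly. By A2, each output repeats the firing times of one internal transition.

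\begin{defn}
A \emph{trajectory of length $H$} is a sequence $z(0),\dots,z(H)\in\R^n$ with $z(0)=0$ that satisfies \eqref{eq:mono}--\eqref{eq:rigid} for $k\in\dint{1,H}$. A \emph{consistent trajectory} is one of infinite length. A P-TEG is \emph{consistent} if it has a consistent trajectory.
\end{defn}

All four conditions have the form
\begin{equation}\label{eq:clause}
z_i(k-\mu)\leq\max_{(j,\nu,c)}\bigl(z_j(k-\nu)+c\bigr),\qquad \mu,\nu\in\{0,1\},\quad c\in\dint{-W,W}.
\end{equation}
We call \eqref{eq:clause} a \emph{clause} at \emph{step} $k$, with \emph{head} $(i,\mu)$ and \emph{terms} $(j,\nu,c)$. A head or term is \emph{in} a set if its first component is. Clauses are preserved by taking the maximum of two solutions, by adding a constant to all entries, and by rounding all entries down.

\begin{exmp}\label{ex:running}
Transitions $x_1$, $x_2$, $x_4$ are disturbed and have self-loops with one token and intervals $[1,1]$, $[0,2]$, $[2,2]$, respectively. Transition $x_3$ is undisturbed. Empty places with interval $[0,+\infty)$ lead from $x_1$ and $x_2$ to $x_3$, and an empty place with interval $[0,10]$ leads from $x_3$ to $x_4$. The only output is $y=x_4$.

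In a consistent trajectory, $x_1(k)=k$, $y(k)=2k$, and $x_3(k)=\max(k,x_2(k))\geq2k-10$. Hence $x_2(k)\geq2k-10$ for $k\geq11$, and the self-loop of $x_2$ extends this inequality to all $k$. The choice $x_2(k)=\max(0,2k-10)$ is consistent. Note that the bound $x_2(6)\geq2$ is not implied by the first ten levels.
\end{exmp}

\subsection{Infinite vector representation}

Following \citet{tirpak}, we stack the firing times into infinite vectors $x$, $u$, $y$. Their indices are \emph{events}, i.e., pairs formed by a transition and a level. The precedence constraints \eqref{eq:mono}--\eqref{eq:upper} between internal transitions, together with $x_i(0)\geq x_j(0)$ for all $i,j$, are written as $x\geq Mx$. The constraints due to observable inputs are written as $x\geq Bu$. Finally, $y=Cx$, where each row of $C$ has one entry $0$ and all others $-\infty$. Every consistent trajectory satisfies
\begin{equation}\label{eq:infinite}
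x\geq x_0\oplus Mx\oplus Bu,
\end{equation}
where $x_0$ is $0$ at level $0$ and $-\infty$ elsewhere. Condition \eqref{eq:rigid} is absent from \eqref{eq:infinite}.

\section{A finite look-ahead}\label{se:lookahead}

In this section, we show that the first $K$ levels of a sufficiently long trajectory belong to a consistent one. We sort the transitions by growth rate, and then extend each group separately.

Fix $K\in\N$ and set
\begin{gather*}
\Lambda=3n^2W,\qquad G=48n^2\Lambda=144n^4W,\qquad \eta=G^{-(n+3)},\qquad N=G^{n+4},\\
T=KG^{2n+9},\qquad D=\eta T=KG^{n+6},\qquad H=KG^{3n+10}.
\end{gather*}
These constants are not optimized. They satisfy
\[
\eta\leq\frac1{8n^2},\quad \eta N=G,\quad T\geq\Lambda N^2,\quad D\geq2\Lambda N,\quad D\geq9n^2\Lambda K,\quad H\geq G^nT+n.
\]
Let $\Phi=\{a/b\mid a\in\dint{-nW,nW},\ b\in\dint{1,n}\}$. We will use that distinct fractions with denominators at most $n$ differ by at least $1/n^2$.

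\subsection{Rays}

We first consider solutions of the form $z_i(k)=v_i+sk$ on a subset $Q$ of the transitions, when those in another subset $I$ fire much later.

\begin{defn}
Let $I\subseteq\dint{1,n}$. A clause is \emph{$I$-exempt} if it has a term in $I$. Let $Q\subseteq\dint{1,n}\setminus I$ be nonempty. A vector $v\in\R^Q$ is an \emph{$I$-ray} with \emph{support} $Q$, \emph{slope} $s$, and \emph{defect} $\theta\geq0$ if every clause that has its head $(i,\mu)$ in $Q$ and is not $I$-exempt has a term $(j,\nu,c)$ in $Q$ with
\begin{equation}\label{eq:ray}
v_i\leq v_j+c+(\mu-\nu)s+\theta.
\end{equation}
The defect is $0$ unless mentioned. The set of slopes of $I$-rays with defect $0$ is denoted by $\Sigma_I$.
\end{defn}

\begin{lem}\label{le:rays}
\begin{enumerate}[label=(\alph*)]
\item $\Sigma_I$ is a finite union of closed subintervals of $[0,+\infty)$ whose finite endpoints lie in $\Phi$. If $Q$ supports an $I$-ray for one slope greater than $nW$, it does so for all such slopes.
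\item If $Q$ supports an $I$-ray of slope $s$, it supports one of slope $s$ with entries in $(\Z+s\Z)\cap[-n(W+s),0]$.
\item If $Q$ supports an $I$-ray and $Q'$ supports an $(I\cup Q)$-ray, both of slope $s$, then $Q\cup Q'$ supports an $I$-ray of slope $s$.
\item If there is an $I$-ray of slope $s$ and defect $\theta<1/(2n^3)$, then $\Sigma_I$ meets $[s-n\theta,s+n\theta]$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix $Q$ and choose one term in $Q$ for each clause concerned. For each choice, draw an arc from $i$ to $j$ of cost $c+(\mu-\nu)s$. By Section~\ref{su:precedence}, inequalities \eqref{eq:ray} with $\theta=0$ are solvable exactly when all elementary circuits have nonnegative cost. These costs have the form $c_0+c_1s$, with integers $|c_0|\leq nW$ and $|c_1|\leq n$. Clause \eqref{eq:mono} gives a loop of cost $s$. There are finitely many choices, which proves (a). For (b), let $v_i$ be the least cost of a possibly empty path starting at $i$.

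For (c), join the two rays after subtracting a large constant from the second. A clause with head in $Q'$ that is not $I$-exempt either has a term in $Q$, which now satisfies \eqref{eq:ray}, or is not $(I\cup Q)$-exempt.

For (d), choose terms that satisfy \eqref{eq:ray}. Summing along an elementary circuit gives $c_0+c_1s\geq-n\theta$. If $c_1=0$, then $c_0\geq0$ by integrality. If $c_1>0$, the circuit imposes a lower bound on the slope, which is at most $s+n\theta$. If $c_1<0$, it imposes an upper bound, which is at least $s-n\theta$. These bounds lie in $\Phi$ and $2n\theta<1/n^2$, so no lower bound exceeds an upper bound. Thus they define a nonempty interval, and it meets $[s-n\theta,s+n\theta]$.
\end{proof}

Let $F$ be an inclusion-maximal support of an $\emptyset$-ray of slope $\Lambda$, or $F=\emptyset$ if there is no such ray. Parts (a) and (c) give
\begin{equation}\label{eq:F}
\Sigma_F\subseteq[0,nW].
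\end{equation}

\subsection{Bounding the growth rates}

In this subsection, $z$ is a trajectory of length $H$. For $I\neq\dint{1,n}$, let $f_I(k)=\max_{i\notin I}z_i(k)$.

\begin{lem}\label{le:growth}
If $F\neq\dint{1,n}$, then $f_F(k)\leq\Lambda k$ for all $k\in\dint{0,H-n}$.
\end{lem}
\begin{proof}
Otherwise, $f_F(k+1)-f_F(k)>\Lambda\geq n(n+1)W$ for some $k$ with $k+n+1\leq H$. There are at most $n(n+1)$ values $z_i(l)$ with $i\notin F$ and $l\in\dint{k+1,k+n+1}$. Hence there is $h\in[f_F(k),f_F(k+1))$ such that none of them lies in $(h,h+W]$.

The sets $S_l=\{i\notin F\mid z_i(l)>h\}$ increase with $l$, and $S_k=\emptyset\neq S_{k+1}$. So $S_l=S_{l+1}$ for some $l\in\dint{k+1,k+n}$. Call this set $Q$. For $i\in Q$, let $l_i\in\dint{k+1,l}$ be the first level at which $z_i$ exceeds $h$, and put $v_i=z_i(l_i)-sl_i$.

Take a clause with head $(i,\mu)$ in $Q$ that is not $F$-exempt. At step $l_i+\mu$, it has a term $(j,\nu,c)$ with $z_i(l_i)\leq z_j(l')+c$, where $l'=l_i+\mu-\nu\leq l+1$. Since $z_i(l_i)>h+W$, we get $z_j(l')>h$. Therefore $j\in Q$ and $l_j\leq l'$. Inequality \eqref{eq:ray} with $\theta=0$ reads
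\[
z_i(l_i)\leq z_j(l_j)+c+s(l'-l_j).
\]
It holds for all $s$ if $l_j=l'$, and for all large $s$ otherwise. Thus $v$ is an $F$-ray for all large $s$, contradicting \eqref{eq:F}.
\end{proof}

The next lemma produces a ray wherever a line nearly touches $f_I$ from above.

\begin{lem}\label{le:touch}
Let $I\neq\dint{1,n}$, $k^*\in\dint{N,H-N}$, and $|s|\leq\Lambda+1$. If
\[
f_I(k)\leq f_I(k^*)+s(k-k^*)+1\qquad\text{whenever }|k-k^*|\leq N,
\]
then $\Sigma_I$ meets $[s-\eta,s+\eta]$.
\end{lem}
\begin{proof}
Let $\theta=\eta/n$ and, for $i\notin I$,
\[
v_i=\max_{|k-k^*|\leq N}\bigl(z_i(k)-f_I(k^*)-s(k-k^*)-\theta|k-k^*|\bigr).
\]
The largest $v_i$ is nonnegative. List the $v_i$ in decreasing order, and let $Q$ consist of the indices before the first drop greater than $2\Lambda$, or of all of them if there is no such drop. Then $v_i\geq-2(n-1)\Lambda$ on $Q$. At $|k-k^*|=N$, the maximized expression is at most $1-\theta N\leq1-2n\Lambda$. So, for $i\in Q$, the maximum is attained at a level $k$ with $|k-k^*|<N$.

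Take a clause with head $(i,\mu)$ that is not $I$-exempt. At step $k+\mu$, it has a term $(j,\nu,c)$ with $z_i(k)\leq z_j(k+\mu-\nu)+c$. Level $k+\mu-\nu$ takes part in the maximum defining $v_j$, so \eqref{eq:ray} holds. Since $W+|s|+\theta\leq2\Lambda$, this gives $v_j\geq v_i-2\Lambda$, and hence $j\in Q$. Thus the restriction of $v$ to $Q$ is an $I$-ray of slope $s$ and defect $\theta$, and Lemma~\ref{le:rays}(d) applies.
\end{proof}

We can now show that no transition grows appreciably faster than a ray that contains it.

\begin{prop}\label{pr:slopes}
There are a partition $Q_1,\dots,Q_r$ of $\dint{1,n}\setminus F$, with $r\geq0$, and slopes $s_1>\dots>s_r\geq0$ in $\Phi$ with the following properties, where $I_j=F\cup Q_1\cup\dots\cup Q_j$. Each $Q_j$ supports an $I_{j-1}$-ray of slope $s_j$, and
\[
z_i(k)\leq s_jk+3D\qquad\text{for all }i\in Q_j,\ k\in\dint{0,T}.
\]
\end{prop}
\begin{proof}
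Put $s_0=\Lambda$, $I_0=F$, $T_j=G^{n-j}T$, and $\gamma=1/(4n^2)$. As long as $I_j\neq\dint{1,n}$, which implies $j<n$, we maintain
\begin{equation}\label{eq:invariant}
s_j\notin\Sigma_{I_j},\qquad f_{I_j}(k)\leq(s_j+2\eta)k+2\Lambda N\quad\text{for }k\in\dint{0,T_j}.
\end{equation}
For $j=0$, this follows from \eqref{eq:F} and Lemma~\ref{le:growth}.

Suppose that \eqref{eq:invariant} holds, and write $f=f_{I_j}$. Let $\alpha=\max(\Sigma_{I_j}\cap[0,s_j])$, or $\alpha=-1$ if this set is empty. The denominator of $s_j$ is at most $n$, so Lemma~\ref{le:rays}(a) gives
\begin{equation}\label{eq:gap}
\Sigma_{I_j}\cap(\alpha,s_j+4\gamma)=\emptyset.
\end{equation}
Define $\varphi$ by $\varphi(0)=0$ and by its continuous derivative, which equals $\alpha+2\eta$ on $[0,T_{j+1}]$, equals $s_j+2\gamma$ on $[2T_{j+1},+\infty)$, and is affine in between. The derivative increases by at most $2\Lambda$, so $\varphi(k)\geq(s_j+2\gamma)k-4\Lambda T_{j+1}$. For $T_j/2\leq k\leq T_j$, it follows that
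\[
f(k)-\varphi(k)\leq-\gamma T_j/2+2\Lambda N+4\Lambda T_{j+1}=2\Lambda N-2\Lambda T_{j+1}<0.
\]
Since $f(0)=\varphi(0)$, a maximizer $k^*$ of $f-\varphi$ on $\dint{0,T_j}$ satisfies $k^*<T_j/2$.

Suppose that $k^*\geq N$, and let $s=\varphi'(k^*)\in[\alpha+2\eta,s_j+2\gamma]$. For $|k-k^*|\leq N$,
\[
f(k)-f(k^*)\leq\varphi(k)-\varphi(k^*)\leq s(k-k^*)+\Lambda N^2/T_{j+1}\leq s(k-k^*)+1.
\]
Lemma~\ref{le:touch} then contradicts \eqref{eq:gap}. Hence $k^*<N$, and Lemma~\ref{le:growth} gives $f(k^*)-\varphi(k^*)\leq(\Lambda+1)k^*\leq2\Lambda N$. Consequently,
\begin{equation}\label{eq:newbound}
f(k)\leq(\alpha+2\eta)k+2\Lambda N\qquad\text{for }k\in\dint{0,T_{j+1}}.
\end{equation}
For $k\leq T$, the right-hand side is at most $\alpha k+3D$. Since $f(T)\geq0$ and $T>3D$, the case $\alpha=-1$ is impossible.

Thus $\alpha<s_j$ is a right endpoint of one of the intervals in Lemma~\ref{le:rays}(a), and lies in $\Phi$. Set $s_{j+1}=\alpha$, and let $Q_{j+1}$ be an inclusion-maximal support of an $I_j$-ray of this slope. Lemma~\ref{le:rays}(c) gives $s_{j+1}\notin\Sigma_{I_{j+1}}$. Inequality \eqref{eq:newbound} gives both the claimed bound on $Q_{j+1}$ and the bound in \eqref{eq:invariant} for $j+1$.
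\end{proof}

\subsection{Extending bounded paths}

After subtracting its linear growth, each group $Q_j$ will move in a box of side $O(nD)$. The box has too many points for a direct pigeonhole argument. The following lemma needs a length that is only linear in the side of the box.

\begin{lem}\label{le:box}
Let $d\in\dint{1,n}$ and $\Gamma\in\N$. Let $\cR\subseteq\Z^d\times\Z^d$ contain $(0,0)$ and be closed under $\oplus$ and under adding the same integer to all $2d$ entries. Call a sequence a \emph{path} if its consecutive pairs lie in $\cR$. Suppose that $\delta(0),\dots,\delta(S)$ is a path in $\dint{0,\Gamma}^d$, with $\delta(k+1)\geq\delta(k)-n\Lambda$ for all $k<S$ and $S\geq\Gamma G^{n+2}$. Then an infinite path in $\dint{0,\Gamma}^d$ starts at $\delta(0)$.
\end{lem}
\begin{proof}
We modify $\delta$ in rounds, preserving $\delta(0)$ and the hypotheses. At the start of a round, we have a level $k_0$ and a \emph{floor} $v\geq0$ such that $(v,v)\in\cR$ and $v\leq\delta(k)$ for $k\geq k_0$. Initially, $k_0=0$ and $v=0$. We check at the end that no level beyond $S$ is needed.

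\emph{Choosing a window.} For $k\geq k_0$, let $\Psi(k)=\max_i(\delta_i(k)-v_i)\in\dint{0,\Gamma}$, and let $\psi_0=\Psi(k_0)$. Consider the $G^n+1$ consecutive levels starting at $k_0+6n\psi_0$. If $\Psi<G$ on all of them, then $\delta$ takes some value twice. Repeating the segment between the two occurrences proves the lemma.

Otherwise, $\Psi(k_1)\geq G$ at one of these levels $k_1$. Let $k^*$ maximize $\Psi(k)-|k-k_1|/(2n)$ on $\dint{k_0,S}$. Put $\psi=\Psi(k^*)\geq G$ and $h=\lfloor\psi/G\rfloor\geq1$, and call $\dint{k^*-2nh,k^*+2nh}$ the \emph{window}. By maximality,
\begin{equation}\label{eq:ekeland}
|k^*-k_1|\leq2n\psi,\qquad \Psi(k)\leq\psi+h\quad\text{for all $k\geq k_0$ in the window}.
\end{equation}

\emph{Raising the floor.} On the window, define $\xi(k)=v\oplus(\delta(k)-\psi+h)$ for $k\geq k_0$, and $\xi(k)=v$ for $k<k_0$. We claim that $\xi$ is a path. Only the pair $(\xi(k_0-1),\xi(k_0))$ needs checking, and only if $k^*-2nh<k_0$. In that case,
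\[
6n\psi_0\leq k_1-k_0\leq2n\psi+2nh\leq3n\psi.
\]
Hence $\psi_0\leq\psi/2\leq\psi-h$ and $\xi(k_0)=v$, which proves the claim.

For $l\in\dint{0,2nh}$, let $Y_l=\bigoplus_{|k-k^*|\leq l}\xi(k)$. These integer vectors are nondecreasing in $l$, and $v\leq Y_l\leq v+2h$ by \eqref{eq:ekeland}. The entries of $Y_0-v$ sum to at least $h$. Therefore $Y_l=Y_{l+1}$ for some $l<2nh$. Call this vector $v'$. The maximum of the pairs $(\xi(k),\xi(k+1))$ over $k\in\dint{k^*-l-1,k^*+l}$ is $(v',v')$, so $(v',v')\in\cR$.

Let $k'=k^*+2nh$. For $k\geq k_0$ in the window,
\[
\delta(k)-\psi+h\leq\delta(k')+(4n^2\Lambda+1)h-\psi\leq\delta(k').
\]
Thus $v'\leq\delta(k')$. Replacing $\delta(k)$ by $\delta(k)\oplus v'$ for all $k\geq k'$ leaves $\delta(k')$ unchanged and preserves the hypotheses. The next round starts at $k'$ with floor $v'$. By \eqref{eq:ekeland}, its value of $\psi_0$ is at most $2\psi$.

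\emph{Counting levels.} A completed round raises the sum of the entries of the floor by at least $h$. Summing over completed rounds, we get $\sum h\leq n\Gamma$. So there are at most $n\Gamma$ such rounds, and $\sum\psi\leq2Gn\Gamma$. Each advances $k_0$ by at most $6n\psi_0+G^n+3n\psi$. Hence every round starts at a level
\[
k_0\leq6n\Gamma+n\Gamma G^n+15n\cdot2Gn\Gamma,
\]
and needs at most $9n\Gamma+G^n$ further levels. The total is at most
\[
\Gamma\bigl(15n+(n+1)G^n+30n^2G\bigr)\leq3\Gamma G^{n+1}\leq S.
\]
Every round can therefore be carried out, and one of them ends with a repeated value.
\end{proof}

\subsection{Assembling the trajectory}

\begin{thm}\label{th:lookahead}
Consider a P-TEG that satisfies A1--A3 and whose finite time bounds are integers not exceeding $W$. Let $K\in\N$ and $H=K(144n^4W)^{3n+10}$. Every trajectory of length $H$ agrees on levels $0,\dots,K$ with a consistent trajectory.
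\end{thm}
\begin{proof}
Let $z$ be a trajectory of length $H$. We first assume that it has integer entries, and apply Proposition~\ref{pr:slopes}.

\emph{Linear lower bounds.} Let $K_1=K+n+1$, and let $q_j\leq n$ be the denominator of $s_j$. By Lemma~\ref{le:rays}(b), we can choose on $Q_j$ an $I_{j-1}$-ray $v$ of slope $s_j$ with entries in $q_j^{-1}\Z\cap[-2n\Lambda,0]$. Set
\[
\ell_i(k)=v_i+s_j(k-K_1)-4jn\Lambda\qquad(i\in Q_j).
\]
Since $D\geq9n^2\Lambda K$, we have $s_jk-D\leq\ell_i(k)\leq s_jk$.

If $F\neq\emptyset$, then for every $s\geq\Lambda$ it supports an $\emptyset$-ray $v$ of slope $s$ with entries in $[-n(W+s),0]$. Set $\ell_i(k)=v_i+s(k-K)$ for $i\in F$. Then $\ell_i(k)\geq s(k-K-n)-nW$. We can therefore fix $s$ so large that, for $i\in F$,
\[
\ell_i(k)\geq\Lambda k+5D\quad(k\geq K_1),\qquad \ell_i(k)\geq z_i(k)\quad(K_1\leq k\leq T).
\]

Let $z'=z\oplus\ell$ on $\dint{0,T}$. For $k\leq K$, we have $\ell(k)\leq0\leq z(k)$, so $z'(k)=z(k)$. To see that $z'$ is a trajectory, consider a clause with head $(i,\mu)$ at step $k$. It holds if $z'_i(k-\mu)=z_i(k-\mu)$. Otherwise $z'_i(k-\mu)=\ell_i(k-\mu)>0$. The ray containing $i$ then supplies a suitable term, unless $i\in Q_j$ and the clause has a term with index $i'\in I_{j-1}$. In this last case $k-1\geq K_1$, and
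\[
\ell_{i'}(k-1)-\ell_i(k)\geq
\begin{cases}
5D-\Lambda&\text{if }i'\in F,\\
2n\Lambda-s_j&\text{otherwise.}
\end{cases}
\]
Both numbers are at least $W$, and $\ell$ is nondecreasing, so the clause holds.

\emph{Separating the groups.} Let $K_2=6n^2D\geq K_1$. On $\dint{K_2,T}$, Proposition~\ref{pr:slopes} gives
\begin{equation}\label{eq:band}
z'_i(k)=\ell_i(k)\quad(i\in F),\qquad \ell_i(k)\leq z'_i(k)\leq\ell_i(k)+4D\quad(i\notin F).
\end{equation}
Consider any sequence that satisfies \eqref{eq:band} at two levels $k-1,k\geq K_2$. At these levels, each entry with index in $I_{j-1}$ exceeds each entry with index in $Q_j$ by more than $W$. Indeed, the difference is at least $\Lambda(k-1)+5D-\Lambda k-4D$ for an index in $F$, and at least $(k-1)/n^2-\Lambda-5D$ otherwise. Both numbers are at least $D-\Lambda>W$.

For such a sequence, the clauses at step $k$ with head in $F$ hold by the ray property. Those with head in $Q_j$ hold if they are $I_{j-1}$-exempt. The other clauses with head in $Q_j$ can be satisfied only by a term in $Q_j$. Call them the \emph{inner clauses} of $Q_j$.

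\emph{Extending each group.} Let $\cR_j$ consist of the pairs $(a,b)\in\Z^{Q_j}\times\Z^{Q_j}$ such that the values $\ell_i(k-1)+a_i/q_j$ and $\ell_i(k)+b_i/q_j$, $i\in Q_j$, satisfy every inner clause of $Q_j$ at step $k$ through a term in $Q_j$. This relation does not depend on $k$. It has the closure properties of Lemma~\ref{le:box}, and contains $(0,0)$ by the ray property.

On $\dint{K_2,T}$, the restriction of $q_j(z'-\ell)$ to $Q_j$ is a path with entries in $\dint{0,4q_jD}$. Its entries decrease by at most $q_js_j\leq n\Lambda$ per step, because $z'$ is nondecreasing. Moreover, $T-K_2\geq4nDG^{n+2}$. Lemma~\ref{le:box} gives an infinite path $\delta^j(K_2),\delta^j(K_2+1),\dots$ in the same box and with the same initial point.

Keep $z'$ up to level $K_2$. Continue with $\ell$ on $F$ and with $\ell+\delta^j/q_j$ on $Q_j$. The continuation satisfies \eqref{eq:band} and all inner clauses, so the result is a consistent trajectory.

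\emph{Real firing times.} For arbitrary $z$ and $\vartheta\in[0,1)$, the sequence $\lfloor z+\vartheta\rfloor$ is an integer trajectory of length $H$. Let $z^\vartheta$ be a consistent trajectory that agrees with it up to level $K$. Then $z^\vartheta-\vartheta$ satisfies all clauses. Up to level $K$ it is at most $z$, with equality wherever $z_i(k)+\vartheta\in\Z$. Finitely many values of $\vartheta$, including $0$, cover all these entries. The maximum of the corresponding sequences $z^\vartheta-\vartheta$ is the required trajectory.
\end{proof}

\begin{rem}
The length $H$ cannot be replaced by $K$ plus a constant depending on the P-TEG. Let $x_1$ be undisturbed, with $x_1(k)=\max(x_1(k-1)+1,x_2(k))$. Let $x_2$ and $x_3$ be disturbed, with one-token self-loops $[0,3]$ and $[2,2]$. Impose $x_1\geq x_3$ through a fourth disturbed transition, fed by empty places with interval $[0,0]$ from $x_1$ and $[0,+\infty)$ from $x_3$. For $h\in\N$, the choice $x_2(k)=\min(3k,9h)$ gives a trajectory of length $6h$. Every continuation of its first $5h+1$ levels has $x_1(6h+1)=12h+1<x_3(6h+1)$, which is forbidden.
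\end{rem}

\section{Observer design}

\subsection{Problem description}

As in \citet{tirpak}, the plant is assumed to follow a consistent trajectory. We look for estimates that are as large as possible without exceeding the actual firing times, in two classes of observers.

The Luenberger observer with gain $L$ returns
\begin{equation}\label{eq:luenberger}
\hat x=(M\oplus LC)^*(x_0\oplus Bu\oplus Ly).
\end{equation}
The gain is \emph{safe} if $\hat x\leq x$ for every consistent trajectory. For events $a,b$, define
\begin{equation}\label{eq:J}
J_{ab}=\inf\{x_a-x_b\mid (x,u)\text{ is a consistent trajectory}\}.
\end{equation}

\begin{prop}
The greatest safe gain of a consistent P-TEG is $L_{opt}=JC^T$, and $J\geq M^*$.
\end{prop}
\begin{proof}
Since $\hat x\geq LCx$, a safe gain satisfies $LCx\leq x$ on all consistent trajectories. Conversely, this inequality and \eqref{eq:infinite} give $x\geq(M\oplus LC)x\oplus x_0\oplus Bu\oplus Ly$, and hence $x\geq\hat x$. Each row of $C$ selects one entry of $x$, so the inequality holds on all consistent trajectories exactly when $L\leq JC^T$. Finally, $x\geq M^*x$ implies $J\geq M^*$.
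\end{proof}

For the second class, call a transition $z_i$ \emph{measured} if it is an observable input or is linked to an output. The \emph{record} at time $t\geq0$ lists, for each measured transition, its $k_i$ firing times not exceeding $t$. As in \citet{tirpak}, the record is assumed to be finite. A trajectory is \emph{compatible} with it if it reproduces these times and satisfies $z_i(k_i+1)>t$ for every measured $z_i$. We call the events $(i,k_i+1)$ \emph{pending}.

An \emph{online observer} is any map from $t$ and the record to an estimate of $x$. It is safe if it never overestimates a consistent trajectory. By definition, the greatest safe online observer is
\begin{equation}\label{eq:best}
\ux^t_a=\inf\{x_a\mid (x,u)\text{ is a consistent trajectory compatible with the record}\}.
\end{equation}
In particular, $\ux^t$ dominates every safe online implementation of \eqref{eq:luenberger}. It remains to evaluate \eqref{eq:J} and \eqref{eq:best}, which involve infinitely many variables and alternatives.

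\subsection{Computing the observers}

\begin{thm}\label{th:compute}
Consider a consistent P-TEG that satisfies A1--A3, with any set of disturbed transitions and with integer time bounds written in binary. Let $a,b$ be events. Let a finite record of a consistent trajectory be given, with $t$ and all recorded times rational. Let $K$ be the largest among $1$, the levels of $a$ and $b$, and the numbers $k_i+1$.
\begin{enumerate}[label=(\alph*)]
\item The infima $J_{ab}$ and $\ux^t_a$ do not change if they are taken over trajectories of length $H=K(144n^4W)^{3n+10}$ instead of consistent trajectories.
\item Both can be computed exactly in time $(2nW)^{O(n)}$ times a polynomial of fixed degree in $K$ and the input size.
\item Both can be computed exactly in space polynomial in the input size.
\end{enumerate}
\end{thm}
\begin{proof}
The objectives and the compatibility conditions involve only levels $0,\dots,K$. So (a) follows from Theorem~\ref{th:lookahead}.

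Merge level $0$ into one variable, the \emph{origin}. This leaves $V=nH+1$ variables. A \emph{selection} chooses one term of each clause at each step, and so defines a system of precedence constraints. The trajectories of length $H$ are the solutions, with origin $0$, of all these systems. In a solvable system, the finite longest-path weights lie in $\dint{-VW,VW}$. By \eqref{eq:mono}, every variable is reachable from the origin.

\emph{Finitely many values for the gain.} By Section~\ref{su:precedence}, $J_{ab}$ is either $-\infty$ or an attained integer in $\dint{-VW,VW}$. It therefore suffices to test, for integers $|\lambda|\leq VW+1$, whether some trajectory satisfies the additional constraint $z_a\leq z_b+\lambda$. If one does, take the longest-path weights from the origin in a selection that it satisfies, with this constraint added. They form such a trajectory with values in $\cV=\dint{0,2VW+1}$.

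\emph{Finitely many values for the estimate.} Let $\Theta$ consist of $0$, $t$, and the recorded times, and let $q$ be a common denominator of these numbers. Take a compatible trajectory $z$ and a selection that it satisfies. For $\epsilon\in[0,1/(2q)]$, let $z^\epsilon$ be the least solution of this selection that is at least $0$ at the origin, at least the recorded time at each recorded event, and at least $t+\epsilon$ at each pending event.

Each entry $z^\epsilon_e$ is a maximum of numbers of two kinds, with $c\in\dint{-VW,VW}$. The first kind is $\tau+c$, where $\tau\in\Theta$ and $\tau+c\leq z_e$. The second is $t+\epsilon+c$, where $t+c<z_e$. If $e$ is the origin or a recorded event, then $z_e\in q^{-1}\Z$, so also $t+\epsilon+c\leq z_e$, and thus $z^\epsilon_e=z_e$. Hence $z^\epsilon$ is a compatible trajectory for $\epsilon>0$. Letting $\epsilon$ tend to $0$ for the first inequality, we obtain
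\[
\ux^t_a\leq z^0_a\leq z_a,\qquad z^0_a\in q^{-1}\Z,\qquad z^0_a\leq z^\epsilon_a\leq z^0_a+\epsilon.
\]
Consequently, $\ux^t_a$ is found by minimizing $z_a$ over the compatible trajectories with values in
\[
\cV=\bigl(\Theta\cup\{t+1/(2q)\}\bigr)+\dint{-VW,VW},
\]
and rounding the minimum down to a multiple of $1/q$.

\emph{Solving the finite problems.} In both cases, $O(|\cV|)$ tests remain. Each asks for values in $\cV$ that satisfy the clauses, at most one additional precedence constraint, and upper and lower bounds on single variables.

For (b), we use the standard procedure for max-closed constraints \citep{jeavons}. Start each variable at its largest permitted value. While a constraint is violated, lower its left-hand variable to the next value of $\cV$. Every solution remains below the current assignment. So the test succeeds exactly when the procedure stops without exhausting the permitted values of any variable. There are at most $V|\cV|$ lowering steps, and (b) follows from the value of $H$.

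For (c), guess $z(1),\dots,z(H)$ in order. Store only two consecutive levels, the level counter, and the values of $z_a$ and $z_b$. All of these have polynomial size. By the theorem of \citet{savitch}, nondeterministic polynomial space equals PSPACE. The tests can be run one after another in the same space.
\end{proof}

\subsection{The cost of one undisturbed transition}

Under A4, each entry of the optimal gain is computable in time polynomial in $n$ and its indices \citep{tirpak}. The next theorem shows that, unless $\mathrm{P}=\mathrm{PSPACE}$, this fails as soon as one exception to A4 is allowed.

\begin{thm}\label{th:hard}
In the setting of Theorem~\ref{th:compute}, it is PSPACE-complete to decide whether $\ux^t_a$ is at least a given integer. The same holds for an entry of $L_{opt}$. Hardness holds with exactly one undisturbed transition, one output, no observable input, $W=3$, $t=0$, and events of level $1$.

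Moreover, this class contains P-TEGs with arbitrarily large $n$ that have a trajectory of length $2^{\Omega(n)}$ whose first level belongs to no consistent trajectory.
\end{thm}
\begin{proof}
Membership follows from Theorem~\ref{th:compute}. For hardness, we start from the following problem. We are given $\beta^0\in\{0,1\}^r$ and formulas $P_1,\dots,P_r$. Each formula is a nonempty conjunction of possibly empty disjunctions of the variables $\beta_1,\dots,\beta_r$, without negations. Let $\beta^{j+1}_\rho=P_\rho(\beta^j)$. The instance is \emph{accepting} if $\beta^j_r=1$ for some $j$.

This problem is PSPACE-hard. To simulate a fixed deterministic machine with polynomial space, use one bit for each tape cell and each possible content of that cell, where the content includes the state if the head is there. The next value of a bit is a disjunction of conjunctions of bits from the same and the adjacent cells. It thus has a monotone conjunctive normal form of bounded size. We let the machine accept on a blank first cell, and place the corresponding bit last.

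\emph{Construction.} Add the formula $P_{r+1}=\beta_r$, and a formula $P_{r+2}$ consisting of one empty disjunction. The internal transitions are a start $\mathsf s$, a clock $\mathsf c_1,\dots,\mathsf c_{r+2}$, a delay line $\mathsf d_1,\dots,\mathsf d_{2r}$, a gate $\mathsf g$, a transition $\mathsf o$ linked to the output, and one transition $\mathsf q_\kappa$ for each occurrence $\kappa$ of a disjunction in $P_1,\dots,P_{r+2}$. Only $\mathsf g$ is undisturbed. The places between these transitions hold one token each, and are as follows.
\begin{itemize}
\item Interval $[0,2]$: the place $\mathsf s\to\mathsf c_1$, the ring $\mathsf c_1\to\dots\to\mathsf c_{r+2}\to\mathsf c_1$, and the line $\mathsf g\to\mathsf d_1\to\dots\to\mathsf d_{2r}$.
\item Interval $[0,2]$, for each $\kappa$ in $P_\rho$: the places $\mathsf c_{\rho'}\to\mathsf q_\kappa$ for all $\rho'\neq\rho$, and $\mathsf d_{r+\rho-\sigma}\to\mathsf q_\kappa$ for each variable $\beta_\sigma$ of $\kappa$.
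\item Interval $[0,3]$: the place $\mathsf d_{2r}\to\mathsf o$, and $\mathsf s\to\mathsf d_{r+1-\sigma}$ whenever $\beta^0_\sigma=1$.
\item Interval $[2,2]$: the self-loop $\mathsf o\to\mathsf o$.
\item Interval $[2-b_\kappa,+\infty)$: the place $\mathsf q_\kappa\to\mathsf g$, where $b_\kappa=1$ for the disjunction of $P_{r+1}$ and $b_\kappa=0$ otherwise.
\end{itemize}
Call $\lambda_i(k)=2k-x_i(k)$ the \emph{lead} of transition $i$. A place $j\to i$ with interval $[0,2+b]$ imposes
\begin{equation}\label{eq:lead}
\lambda_j(k-1)-b\leq\lambda_i(k)\leq\lambda_j(k-1)+2.
\end{equation}
The remaining conditions are $\lambda(0)=0$, $\lambda(k)\leq\lambda(k-1)+2$, and
\begin{equation}\label{eq:gate}
\lambda_{\mathsf o}(k)=0,\qquad \lambda_{\mathsf g}(k)=\min_\kappa\bigl(\lambda_{\mathsf q_\kappa}(k-1)+b_\kappa\bigr).
\end{equation}

\emph{Reference sequences.} For $\epsilon\in[0,1]$, define $\lambda^\epsilon$ level by level from $\lambda^\epsilon(0)=0$. Transition $\mathsf s$ has lead $1+\epsilon$ at level $1$ and lead $0$ afterwards. Transitions $\mathsf o$ and $\mathsf g$ follow \eqref{eq:gate}. Every other transition takes the least nonnegative lead allowed by the left inequalities in \eqref{eq:lead}. By induction, all leads lie in $[0,1+\epsilon]$. Therefore $\lambda^\epsilon$ satisfies all conditions, except possibly $\lambda_{\mathsf d_{2r}}\leq1$, which comes from the place $\mathsf d_{2r}\to\mathsf o$. In particular, $\lambda^0$ is consistent, and it has $x_{\mathsf s}(1)=1$.

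Each level $k\geq2$ can be written uniquely as $k(j,\rho)=1+\rho+j(r+2)$, with $j\geq0$ and $\rho\in\dint{1,r+2}$. At this level, $\mathsf c_\rho$ has lead $1+\epsilon$ and the rest of the clock has lead $0$. The gate has lead $0$ up to level $3$, and we claim that
\begin{equation}\label{eq:simulation}
\lambda^\epsilon_{\mathsf g}\bigl(k(j,\rho)+2\bigr)=
\begin{cases}
\epsilon\beta^{j+1}_\rho&\text{if }\rho\leq r,\\
1+\epsilon\beta^j_r&\text{if }\rho=r+1,\\
0&\text{if }\rho=r+2.
\end{cases}
\end{equation}
We use induction on $j$. For $\rho\leq r+1$ and $\sigma\leq r$, transition $\mathsf d_{r+\rho-\sigma}$ has lead $\epsilon\beta^j_\sigma$ at level $k(j,\rho)$. If $j=0$, this is the lead that $\mathsf d_{r+1-\sigma}$ has at level $2$. If $j\geq1$, it is the lead of $\mathsf g$ at level $k(j,\rho)-(r+\rho-\sigma)=k(j-1,\sigma)+2$. At level $k(j,\rho)+1$, the lead of $\mathsf q_\kappa$ is therefore $\epsilon$ times the truth value of $\kappa$ at $\beta^j$ if $\kappa$ belongs to $P_\rho$. For all other $\kappa$, the clock makes it $1+\epsilon$. Now \eqref{eq:gate} gives \eqref{eq:simulation}.

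\emph{Correctness.} If the instance is not accepting, then \eqref{eq:simulation} shows that all leads on the delay line are at most $1$. So $\lambda^1$ is consistent, and it has $x_{\mathsf s}(1)=0$.

Suppose that the instance is accepting and that a consistent trajectory has $x_{\mathsf s}(1)<1$. Then $\lambda_{\mathsf s}(1)=1+\epsilon$ for some $\epsilon\in(0,1]$. Induction on the level, using \eqref{eq:lead} and \eqref{eq:gate}, shows that the leads of all transitions other than $\mathsf s$ are nonnegative and at least those in $\lambda^\epsilon$. By \eqref{eq:simulation}, the lead of $\mathsf g$, and later that of $\mathsf d_{2r}$, is at least $1+\epsilon$ at some level. This is impossible.

Hence the least value of $x_{\mathsf s}(1)$ is $1$ for accepting instances and $0$ for the others. All consistent trajectories have $y(k)=2k$, and so produce the same record. The least value therefore equals $\ux^0_{(\mathsf s,1)}$. The entry of $L_{opt}$ from $y(1)$ to $x_{\mathsf s}(1)$ is this value minus $2$.

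For the last statement, take a fixed machine that counts to $2^l$ in space $O(l)$ and then accepts. The resulting P-TEG has $n=O(l)$. The sequence $\lambda^1$ satisfies all conditions up to level $2^l$, but no consistent trajectory has $x_{\mathsf s}(1)=0$.
\end{proof}

\subsection{Online estimation}

The gate in the previous proof has several upstream places. Without undisturbed transitions of this kind, both observers have closed forms. In this case every clause has one term. We write all clauses, together with $z_i(0)\geq z_j(0)$ for all $i,j$, as $z\geq\tilde Mz$. Let $b^t$ be $0$ at level $0$, the recorded time at each recorded event, $t$ at each pending event, and $-\infty$ elsewhere. Bounding pending events by the current time is a familiar device, and here it is optimal.

\begin{prop}\label{pr:closed}
Consider a consistent P-TEG that satisfies A1--A3, with real time bounds, in which every undisturbed internal transition has exactly one upstream place. For all events $a,b$ of internal transitions and every finite record of a consistent trajectory,
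\[
J_{ab}=(\tilde M^*)_{ab},\qquad \ux^t_a=(\tilde M^*b^t)_a.
\]
Under A4, these formulas become $J=M^*$ and
\begin{equation}\label{eq:A4}
\ux^t=M^*\bigl(x_0\oplus B(u\wedge t)\oplus C^T(y\wedge t)\bigr).
\end{equation}
\end{prop}
\begin{proof}
Let $z$ be a consistent trajectory. Then $z\geq\tilde M^*z$, so $J_{ab}\geq(\tilde M^*)_{ab}$. Moreover, $\tilde M^*$ has zero diagonal and no entry $+\infty$. For $\lambda\in\R$, the real vector $z'=z\oplus((\tilde M^*)_{\cdot,b}+\lambda)$ satisfies $z'\geq\tilde Mz'$. It becomes a consistent trajectory after subtracting its common value at level $0$. As $\lambda\to+\infty$, the difference $z'_a-z'_b$ tends to $(\tilde M^*)_{ab}$. This proves the first formula.

Let $\underline z=\tilde M^*b^t$. Every compatible consistent trajectory $z$ satisfies $z\geq\underline z\geq b^t\oplus0$. So $\underline z$ is a consistent trajectory that reproduces the recorded times and is at least $t$ at pending events. Solutions of precedence constraints form a convex set. Hence $(1-\epsilon)\underline z+\epsilon z$ is consistent and compatible for $\epsilon\in(0,1]$. Letting $\epsilon\to0$ proves the second formula.

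Under A4, $\tilde M$ differs from $M$ only by the events of observable inputs. A path can enter these only at level $0$. It then follows arcs of weight $0$, which \eqref{eq:mono} also provides along the internal transition linked to the input. Thus the internal block of $\tilde M^*$ is $M^*$, and the input part of $\underline z$ is $u\wedge t$. This gives \eqref{eq:A4}.
\end{proof}

Matrix $\tilde M$ is the matrix $M$ of another P-TEG. To obtain it, treat the observable inputs as internal transitions, shrink the interval upstream of each undisturbed transition to $[\tau_p^-,\tau_p^-]$, and disturb all transitions. Each entry of the star of such a matrix is computable in a number of operations polynomial in $n$ and its indices \citep[as recalled by][]{zorzenon,tirpak}. The formulas of Proposition~\ref{pr:closed} can therefore be evaluated with polynomially many operations.

We conclude with three comparisons.

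\begin{exmp}
The online estimate of \citet{tirpak} replaces future measurements by $-\infty$, whereas \eqref{eq:A4} replaces them by $t$. In their numerical example, which satisfies A4, the fourth firing times are $x(4)=[26\ \,31\ \,31]^T$. At time $t=30$, their observer returns $[17\ \,20\ \,20]^T$, while \eqref{eq:A4} returns $[25\ \,30\ \,30]^T$.
\end{exmp}

\begin{exmp}
Return to Example~\ref{ex:running}. The inequality $x\geq Mx$ allows $x_3$ to be delayed, so the vector $M^*x_0$ has $x_2(k)=0$ and $x_4(k)=2k$. In particular, $y=CM^*x_0$. Any gain with $LCM^*x_0\leq M^*x_0$ thus yields $\hat x_2(k)=0$, with an error of at least $2k-10$. This includes $M^*C^T$. It also includes the residuation formula that \citet{tirpak} derive before simplifying with A4.

In contrast, for $k\geq5$ the entry of $L_{opt}$ from $y(k)$ to $x_2(k)$ is $-10$. The optimal observer returns $2k-10$, and its error never exceeds $10$.
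\end{exmp}

\begin{exmp}
Let $x_1$ and $x_2$ be disturbed, let $x_3=\max(x_1,x_2)$ be undisturbed, and measure $x_1$ and $x_3$. At $t=2$, the record $x_1(1)=1$, $x_3(1)=2$ gives the optimal estimate $2$ for $x_2(1)$. The larger record $x_1(1)=x_3(1)=2$ gives $0$. Since \eqref{eq:luenberger} is nondecreasing in the measurements, no Luenberger observer attains both values. Without A4, the observer \eqref{eq:best} computed in Theorem~\ref{th:compute} can therefore be strictly better than every safe Luenberger observer.
\end{exmp}

\begin{thebibliography}{99}\small

\bibitem[Abdulla et~al.(2014)]{abdulla}
Abdulla, P.A., Atig, M.F., Hofman, P., Mayr, R., Narayan Kumar, K., and Totzke, P. (2014).
Infinite-state energy games. In \emph{Proc. CSL-LICS}. arXiv:1405.0628.

\bibitem[Akian et~al.(2012)]{akian}
Akian, M., Gaubert, S., and Guterman, A. (2012).
Tropical polyhedra are equivalent to mean payoff games. \emph{International Journal of Algebra and Computation}, 22(1).

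\bibitem[Baccelli et~al.(1992)]{baccelli}
Baccelli, F., Cohen, G., Olsder, G.J., and Quadrat, J.-P. (1992).
\emph{Synchronization and Linearity: An Algebra for Discrete Event Systems}. Wiley.

\bibitem[Bonhomme(2015)]{bonhomme}
Bonhomme, P. (2015).
Marking estimation of P-time Petri nets with unobservable transitions. \emph{IEEE Transactions on Systems, Man, and Cybernetics: Systems}, 45(3), 508--518.

\bibitem[Chen and Lin(1993)]{chenlin}
Chen, C.-C. and Lin, I-P. (1993).
The computational complexity of satisfiability of temporal Horn formulas in propositional linear-time temporal logic. \emph{Information Processing Letters}, 45, 131--136.

\bibitem[Declerck and Bonhomme(2014)]{declerck}
Declerck, P. and Bonhomme, P. (2014).
State estimation of timed labeled Petri nets with unobservable transitions. \emph{IEEE Transactions on Automation Science and Engineering}, 11(1).

\bibitem[Ekeland(1974)]{ekeland}
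Ekeland, I. (1974).
On the variational principle. \emph{Journal of Mathematical Analysis and Applications}, 47(2), 324--353.

\bibitem[Hardouin et~al.(2010)]{hardouin}
Hardouin, L., Maia, C.A., Cottenceau, B., and Lhommeau, M. (2010).
Observer design for $(\max,+)$ linear systems. \emph{IEEE Transactions on Automatic Control}, 55(2), 538--543.

\bibitem[Hofman et~al.(2016)]{hofman}
Hofman, P., Lasota, S., Mayr, R., and Totzke, P. (2016).
Simulation problems over one-counter nets. \emph{Logical Methods in Computer Science}, 12(1).

\bibitem[Jan\v{c}ar et~al.(2020)]{jancar}
Jan\v{c}ar, P., Osi\v{c}ka, P., and Sawa, Z. (2020).
Countdown games, and simulation on (succinct) one-counter nets. arXiv:2008.11753.

\bibitem[Jeavons and Cooper(1995)]{jeavons}
Jeavons, P.G. and Cooper, M.C. (1995).
Tractable constraints on ordered domains. \emph{Artificial Intelligence}, 79(2), 327--339.

\bibitem[Khansa et~al.(1996)]{khansa}
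Khansa, W., Denat, J.-P., and Collart-Dutilleul, S. (1996).
P-time Petri nets for manufacturing systems. In \emph{Proc. WODES}, 94--102.

\bibitem[Savitch(1970)]{savitch}
Savitch, W.J. (1970).
Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences}, 4(2), 177--192.

\bibitem[Tirp\'ak et~al.(2026)]{tirpak}
Tirp\'ak, D., Zorzenon, D., and Raisch, J. (2026).
A Luenberger observer for P-time event graphs. arXiv:2608.01371.

\bibitem[Zorzenon(2025)]{zorzenon}
Zorzenon, D. (2025).
\emph{Modeling, Analysis, and Control of Discrete-Event Systems Described by Time-Window Constraints}. Ph.D. thesis, Technische Universit\"at Berlin.

\bibitem[Zorzenon et~al.(2022)]{zbr}
Zorzenon, D., Balun, J., and Raisch, J. (2022).
Weak consistency of P-time event graphs. arXiv:2206.00478.

\bibitem[Zorzenon and Raisch(2025)]{zr}
Zorzenon, D. and Raisch, J. (2025).
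Infinite precedence graphs for consistency verification in P-time event graphs. arXiv:2504.05056.

\end{thebibliography}

\end{document}
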